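# On the Accelerated Regularized Alternating Least Squares Algorithm for Tensors: It Can Climb from a Global Minimizer to a Saddle Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that the Aitken–Steffensen acceleration of the regularized alternating least squares (RALS) algorithm, with its linear system solved by least squares, can turn descent into ascent. Fix any regularization parameter $\lambda>0$, acceleration interval $q\ge2$ and activation threshold $\alpha>0$. For rank-one approximation of an open set of tensors, the accelerated algorithm converges to a strict saddle point from an open set of starting points. This set accumulates at a nondegenerate global minimizer with unbalanced factor norms, and RALS converges from it to a global minimizer. Direct sums give such starting points for every rank. For rank one, sufficiently unbalanced global minimizers are unstable for almost every cubical tensor. We also construct tensors whose balanced minimizers repel an arbitrarily large fraction of the nearby starting points.

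**Key words.** alternating least squares, Aitken–Steffensen acceleration, tensor approximation, saddle point

**AMS subject classifications.** 15A69, 65B05, 65K10

## 1. Introduction

Let $\mathcal T\in\mathbb R^{I\times J\times K}$. Approximating $\mathcal T$ by $r$ rank-one components means solving

$$\text{minimize}\quad f=\frac12\Big\|\mathcal T-\sum_{s=1}^r a_s\circ b_s\circ c_s\Big\|_F^2\qquad\text{over } a_s\in\mathbb R^I,\ b_s\in\mathbb R^J,\ c_s\in\mathbb R^K .$$

The alternating least squares (ALS) algorithm [2, 6] minimizes $f$ over one factor matrix at a time. Uschmajew [16] proved its local linear convergence at minimizers that are nondegenerate up to scaling. The regularized algorithm RALS [9, 12] adds a proximal term with weight $\lambda$ to each subproblem.

Wang, Navasca and Kindermann [17] proved that bounded RALS sequences converge, and they proposed an accelerated algorithm, RALS-A. It replaces every $q$th step by an Aitken–Steffensen extrapolation whenever the squared length of the preceding step is below a threshold $\alpha$. RALS-A was faster in their experiments, and they left a theoretical guarantee as an open problem.

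For $r=1$ the extrapolation is a vector Aitken step [7], or equivalently a minimal residual step. RALS-A is therefore related to Anderson acceleration [1] and its alternating form [13]. Toth and Kelley [15] proved local convergence of Anderson acceleration for contractions, assuming bounded coefficients. De Sterck and He [3] studied the asymptotic speed of accelerated ALS. On the negative side, minimal residual steps can stagnate on nonsymmetric linear systems [4], and Anderson acceleration can fail to converge globally [10, 14]. We know of no earlier convergence analysis of RALS-A.

One might expect that a small $\alpha$ and a large $q$ make the acceleration harmless near a nondegenerate minimizer. In this paper, we show that no fixed choice of $\lambda>0$, $q\ge2$ and $\alpha>0$ does so. The extrapolation can settle on a negative step that undoes more than the preceding $q-1$ sweeps have achieved. This state is stable, and in it RALS-A performs gradient *ascent* on the approximation error.

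We draw three consequences.

* For $r=1$ and an open set of tensors, RALS-A climbs from arbitrarily near a global minimizer to a saddle point that retains an arbitrarily small part of the optimal fit. The starting points form an open set. Direct sums give examples for every $r$, without the openness.
* For $r=1$ and almost every tensor with $I,J,K\ge2$ and $I<J+K$, RALS-A can climb from arbitrarily near a global minimizer by an amount that depends only on the tensor.
* These two results use minimizers whose factors have very different norms. For suitable $2\times2\times2$ tensors, a minimizer with equal factor norms is also unstable, for an arbitrarily large fraction of nearby starting points. This includes $\lambda=0$.

Section 2 fixes the notation and the algorithm. Section 3 proves the reversal of the descent, and Section 4 derives its global consequences. Section 5 treats balanced factors, and Section 6 lists remaining questions. Appendix A shows that, for $r=1$, each fixed nondegenerate minimizer is stable once $q$ is large enough. Thus our minimizers must depend on $q$.

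## 2. The RALS algorithm and its acceleration

Stack the three factor matrices into $X\in\mathbb R^{(I+J+K)\times r}$. One RALS sweep $S$ treats them in turn. It replaces each by the minimizer of $f$ plus $\lambda/2$ times the squared distance to its current value. Put

$$\Delta(X)=S(X)-X,\qquad \Delta^2(X)=S(S(X))-2S(X)+X .$$

The accelerated step of [17] is $X\mapsto X-Z$, where $Z(\Delta^2)^T=\Delta\Delta^T$. This system is in general overdetermined. For $r=1$ it is solvable only when $\Delta$ is a multiple of $\Delta^2$. We therefore take its least squares solution $Z=\Delta\Delta^T((\Delta^2)^T)^+$.

**Algorithm 1 (RALS-A [17]).** Given $q\ge2$, $\alpha$ and $X^{(1)}$, do the following for $n=1,2,\dots$

1. If $q$ divides $n$ and $\|X^{(n)}-X^{(n-1)}\|_F^2<\alpha$, obtain $X^{(n+1)}$ from $X^{(n)}$ by the accelerated step.
2. Otherwise set $X^{(n+1)}=S(X^{(n)})$.

A *cycle* consists of the steps from $X^{(kq+1)}$ to $X^{(kq+q+1)}$. It has $q-1$ sweeps followed by one step that may be accelerated.

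Except in Corollary 4.2, we take $r=1$ and write $x=(a,b,c)$. We regard $\mathcal T$ as a trilinear form, mark a free index by a dot, and write $|\cdot|$ for the Euclidean norm. A sweep is

$$a'=\frac{\mathcal T(\cdot,b,c)+\lambda a}{|b|^2|c|^2+\lambda},\quad b'=\frac{\mathcal T(a',\cdot,c)+\lambda b}{|a'|^2|c|^2+\lambda},\quad c'=\frac{\mathcal T(a',b',\cdot)+\lambda c}{|a'|^2|b'|^2+\lambda}. \tag{2.1}$$

When $\Delta^2\neq0$, the accelerated step is

$$x\mapsto x+t\Delta,\qquad t=-\frac{\Delta\cdot\Delta^2}{|\Delta^2|^2}. \tag{2.2}$$

The function $f$ is unchanged when $a,b,c$ are multiplied by numbers with product one. As in [16], a local minimizer with nonzero factors is *nondegenerate* if the kernel of its Hessian is the tangent space of this scaling orbit. A *strict saddle point* is a critical point whose Hessian has a negative eigenvalue. At any critical point $2f=\|\mathcal T\|_F^2-\|a\circ b\circ c\|_F^2$, so the norm of the approximation measures its quality.

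## 3. Reversal of the descent

Throughout this section, $\lambda>0$, $q\ge2$ and $\alpha>0$ are fixed. We separate a slow variable from fast ones, as is usual in singular perturbation theory. For small $\varepsilon>0$ write

$$a=\varepsilon^{-4}u,\qquad b=\varepsilon^3v,\qquad c=\varepsilon w,\qquad z=(u,v,w).$$

Then $f(x)=f(z)$, and (2.1) becomes the map $S_\varepsilon$ given by

$$u'=u+\varepsilon^8F_\varepsilon(z),\qquad F_\varepsilon(z)=\frac{\mathcal T(\cdot,v,w)-|v|^2|w|^2u}{\lambda+\varepsilon^8|v|^2|w|^2},$$

$$v'=\frac{\mathcal T(u',\cdot,w)+\lambda\varepsilon^6v}{|u'|^2|w|^2+\lambda\varepsilon^6},\qquad w'=\frac{\mathcal T(u',v',\cdot)+\lambda\varepsilon^2w}{|u'|^2|v'|^2+\lambda\varepsilon^2}. \tag{3.1}$$

The inner product in (2.2) is $\varepsilon^2$ times

$$\langle z,\tilde z\rangle_\varepsilon=\varepsilon^{-10}\,u\cdot\tilde u+\varepsilon^4\,v\cdot\tilde v+w\cdot\tilde w. \tag{3.2}$$

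For a unit vector $u$, let $T_u=\mathcal T(u,\cdot,\cdot)$. Denote its singular values by $\sigma_1\ge\sigma_2\ge\sigma_3\ge\dots$, with $\sigma_3=0$ if $\min(J,K)=2$. Denote its left and right singular vectors by $v_i,w_i$. The reduced error is

$$\Phi(u)=\min_{v,w}f(u,v,w)=\tfrac12\big(\|\mathcal T\|_F^2-\sigma_1^2\big).$$

The first expression defines $\Phi$ for all $u\ne0$, as a function that is constant on rays.

Let $n\perp u$ be a unit vector, and put

$$\rho=\sigma_2^2/\sigma_1^2,\qquad \kappa=\sigma_2\,\mathcal T(n,v_2,w_1)+\sigma_1\rho\,\mathcal T(n,v_1,w_2).$$

We call $(u,n)$ *regular* if $\sigma_1>\sigma_2>\sigma_3$ and $\kappa\ne0$. This is an open condition. Fix a compact set $\mathcal K$ of regular pairs near which $(v_1,w_1)$ is chosen as a smooth function of $u$. The common sign of $(v_2,w_2)$ will not matter.

We first study the map that will describe a cycle in the limit $\varepsilon\to0$. On $w_1^\perp$ define

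$$P=T_u^TT_u/\sigma_1^2,\qquad Q=\mathbf I-P,\qquad L\eta=\mathcal T(\cdot,T_u\eta,w_1)+\sigma_1\mathcal T(\cdot,v_1,P\eta).$$

Thus $Pw_2=\rho w_2$ and $n\cdot Lw_2=\kappa$. For $\zeta\in w_1^\perp$ set

$$t_0(\zeta)=\frac{(P^{q-1}Q\zeta)\cdot(P^{q-1}Q^2\zeta)-n\cdot LP^{q-2}Q\zeta}{|P^{q-1}Q^2\zeta|^2},\qquad \Psi(\zeta)=(\mathbf I-t_0(\zeta)Q)P^{q-1}\zeta .$$

Let $\zeta^\perp$ be the component of $\zeta$ orthogonal to $w_2$, and let

$$\zeta^*=\frac{\kappa}{\rho(1-\rho)^2}\,w_2 .$$

**Proposition 3.1.** *There are constants $\beta\ge1$, $\gamma<1$ and $\mu,\tau>0$ with the following property. Put*
$$\nu(\zeta)=\max\{|w_2\cdot(\zeta-\zeta^*)|,\ \beta|\zeta^\perp|\}.$$
*For $(u,n)\in\mathcal K$ and $\nu(\zeta)\le\mu$, the denominator of $t_0(\zeta)$ is bounded away from zero, and*
$$\nu(\Psi(\zeta))\le\gamma\,\nu(\zeta),\qquad q-1+t_0(\zeta)\le-\tau .$$

*Proof.* For $s\ne0$, substitution gives

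$$t_0(sw_2)=\frac1{1-\rho}-\frac{\kappa}{\rho^q(1-\rho)^3s},\qquad \Psi(sw_2)=\zeta^* . \tag{3.3}$$

In particular $\Psi(\zeta^*)=\zeta^*$. So $t^*=t_0(\zeta^*)$ satisfies $\rho^{q-1}(1-t^*(1-\rho))=1$, which means

$$q-1+t^*=-\sum_{j=1}^{q-1}(\rho^{-j}-1)<0. \tag{3.4}$$

The polynomial $\chi(y)=y^{q-1}(1-t^*(1-y))$ satisfies $\chi(0)=0$ and $\chi(\rho)=\chi(1)=1$. Its derivative has exactly one positive zero, which lies in $(\rho,1)$ by Rolle's theorem. Hence $0\le\chi<1$ on $[0,\rho)$. This interval contains all eigenvalues of the symmetric operator $P$ on $\{w_1,w_2\}^\perp$.

By continuity and compactness, there are $\mu,\tau>0$ and $\gamma\in[\frac12,1)$ such that the following hold whenever $|\zeta-\zeta^*|\le2\mu$. The denominator is bounded away from zero, $q-1+t_0(\zeta)\le-\tau$, and

$$|\Psi(\zeta)^\perp|=|(\mathbf I-t_0(\zeta)Q)P^{q-1}\zeta^\perp|\le\gamma|\zeta^\perp| .$$

On this ball $\Psi$ has a uniform Lipschitz constant $C$. By (3.3),

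$$|\Psi(\zeta)-\zeta^*|=|\Psi(\zeta)-\Psi(\zeta-\zeta^\perp)|\le C|\zeta^\perp| .$$

Take $\beta=\max(1,2C)$. ∎

In one cycle the slow variable receives $q-1$ steps of weight one and one step of weight $t$. By (3.4), the total weight is negative. We now transfer this to the actual algorithm. The estimates must remain uniform as $\nabla\Phi\to0$, since our sequences will start and end near critical points.

Given $z=(u,v,w)$, put $\hat u=u/|u|$ and $g=|\nabla\Phi(\hat u)|$. Assume $g>0$, and let $n=\nabla\Phi(\hat u)/g$. From now on, all the quantities above are evaluated at $(\hat u,n)$. Define

$$\bar z=\Big(u,\ \frac{\sigma_1v_1}{|u||w|},\ |w|w_1\Big),\qquad k=\frac{\varepsilon^6g}{\lambda^2},\qquad \zeta=\frac{w-(w\cdot w_1)w_1}{k}.$$

The point $\bar z$ minimizes $f$ for the given $u$. We consider the conditions

$$\big||u|-1\big|<\varepsilon^2,\qquad \big||w|-1\big|<\varepsilon^2, \tag{3.5}$$

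$$|z-\bar z|<\Gamma k,\qquad \nu(\zeta)<\mu . \tag{3.6}$$

Here $\Gamma$ is one plus the maximum of

$$\big|\big(T_{\hat u}(\mathbf I-t_0(\zeta)Q)P^{q-2}\zeta,\ \Psi(\zeta)\big)\big|$$

over $(\hat u,n)\in\mathcal K$ and $\nu(\zeta)\le\mu$.

For small $\varepsilon$, these conditions can be met at every unit vector $u$ with $g>0$ and $(u,n)\in\mathcal K$. Indeed, they hold at

$$z=\Big(u,\ \sigma_1v_1,\ \sqrt{1-k^2|\zeta^*|^2}\,w_1+k\zeta^*\Big). \tag{3.7}$$

**Proposition 3.2.** *There are $C,\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$. Suppose that a cycle starts at a point $z$ satisfying $g>0$, $(\hat u,n)\in\mathcal K$, (3.5) and (3.6). Then its last step is accelerated, and all its iterates lie within $C\varepsilon^6g$ of $z$. Its end point $z^+$ satisfies (3.6), and*

$$\hat u^+=\hat u+h\big(\nabla\Phi(\hat u)+e\big),\qquad C^{-1}\varepsilon^8\le h\le C\varepsilon^8,\quad |e|\le C\varepsilon^2g, \tag{3.8}$$

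$$\big||u^+|-|u|\big|+\big||w^+|-|w|\big|\le C\varepsilon^4|\hat u^+-\hat u| . \tag{3.9}$$

*Proof.* All implied constants are independent of $\varepsilon$ and $z$. Note that $g$ is bounded.

*The sweeps.* The numerator of $F_\varepsilon$ is $-\nabla_uf$. At $\bar z$ it equals $-\nabla\Phi(u)=-gn/|u|$. If $u'$ were equal to $u$, the last two updates in (3.1) would fix $\bar z$. Hence

$$S_\varepsilon(\bar z)=\bar z+O(\varepsilon^8g).$$

Within distance $O(\varepsilon^2)$ of $(\hat u,\sigma_1v_1,w_1)$, the derivative of $S_\varepsilon$ differs by $O(\varepsilon^2)$ from the derivative of $S_0$ at that point. For $\eta\perp w_1$ and any $\xi$, the latter maps $(0,\xi,\eta)$ to $(0,T_{\hat u}\eta,P\eta)$.

Let $\bar w=|w|w_1$. Since $|w|-w\cdot w_1=|w-\bar w|^2/(2|w|)$, we have $w-\bar w=k\zeta+O(k^2)$. Induction on $j$ now gives

$$z_j:=S_\varepsilon^j(z)=\bar z+k\big(0,\ T_{\hat u}P^{j-1}\zeta,\ P^j\zeta\big)+O(\varepsilon^2k),\qquad 1\le j\le q+1. \tag{3.10}$$

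Each sweep changes $u$ by $O(\varepsilon^8)$ and $(v,w)$ by $O(\varepsilon^6)$. Its squared length in the original variables is therefore $O(\varepsilon^8)$. For small $\varepsilon$ this is less than $\alpha$, so the last step of the cycle is accelerated.

*The accelerated step.* Let $D=z_q-z_{q-1}$ and $E=z_{q+1}-2z_q+z_{q-1}$. By (3.10), up to errors $O(\varepsilon^2k)$,

$$D_v=-kT_{\hat u}P^{q-2}Q\zeta,\qquad D_w=-kP^{q-1}Q\zeta,\qquad E_w=kP^{q-1}Q^2\zeta .$$

Also $E_v=O(k)$. For $\eta\perp w_1$ we have $T_{\hat u}\eta\perp v_1$. So the derivative of $F_0$ at $(\hat u,\sigma_1v_1,w_1)$ maps $(0,T_{\hat u}\eta,P\eta)$ to $L\eta/\lambda$. It follows that

$$D_u=\varepsilon^8F_\varepsilon(z_{q-1})=-\frac{\varepsilon^8g}{\lambda}\big(n+O(\varepsilon^2)\big),$$

$$E_u=\varepsilon^8\big(F_\varepsilon(z_q)-F_\varepsilon(z_{q-1})\big)=-\frac{\varepsilon^8k}{\lambda}\big(LP^{q-2}Q\zeta+O(\varepsilon^2)\big).$$

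Substituting in (3.2), we obtain

$$\langle D,E\rangle_\varepsilon=k^2\big(n\cdot LP^{q-2}Q\zeta-(P^{q-1}Q\zeta)\cdot(P^{q-1}Q^2\zeta)+O(\varepsilon^2)\big),$$

$$\langle E,E\rangle_\varepsilon=k^2\big(|P^{q-1}Q^2\zeta|^2+O(\varepsilon^2)\big).$$

Thus $t=t_0(\zeta)+O(\varepsilon^2)$, and

$$z^+=z_{q-1}+tD=\bar z+k\big(0,\ T_{\hat u}(\mathbf I-t_0(\zeta)Q)P^{q-2}\zeta,\ \Psi(\zeta)\big)+O(\varepsilon^2k). \tag{3.11}$$

Equations (3.10) and (3.11) give the stated bound on the iterates.

*The slow variables.* At $z,z_1,\dots,z_{q-1}$ we have $F_\varepsilon=-\nabla\Phi(u)/\lambda+O(\varepsilon^6g)$. Therefore

$$u^+=u-\frac{(q-1+t)\varepsilon^8}{\lambda}\nabla\Phi(u)+O(\varepsilon^{14}g).$$

Since $\nabla\Phi(u)\perp u$, this gives $|u^+|-|u|=O(\varepsilon^{14}g)$. Together with Proposition 3.1 it gives (3.8).

For the norm of $w$, multiply the $v$-update in (3.1) by $v'$ and the $w$-update by $w$. Eliminating $\mathcal T(u',v',w)$ yields the identity

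$$(|u'|^2|v'|^2+\lambda\varepsilon^2)\;w\cdot(w'-w)=\lambda\varepsilon^6\;v'\cdot(v'-v).$$

Hence $w\cdot(w'-w)=O(\varepsilon^{12}g)$ in each sweep. Also $|w'-w|^2=O(\varepsilon^{12}g)$, and $t$ is bounded. So each step of the cycle changes $|w|^2$ by $O(\varepsilon^{12}g)$. With (3.8), this proves (3.9).

*Invariance.* From $z$ to $z^+$, both $u$ and $|w|$ change by $O(\varepsilon^8g)=O(\varepsilon^2k)$. The same is then true of $\bar z$, $w_1$ and $\nabla\Phi(\hat u)$. In particular $g^+/g=1+O(\varepsilon^8)$ and $n^+=n+O(\varepsilon^8)$. So (3.11) gives

$$|z^+-\bar z^+|\le(\Gamma-1+O(\varepsilon^2))k^+,\qquad \zeta^+=\Psi(\zeta)+O(\varepsilon^2).$$

By Proposition 3.1, the new value of $\nu$ is at most $\gamma\mu+O(\varepsilon^2)<\mu$. ∎

## 4. Global behavior of RALS-A

Let the unit vector $u^*$ minimize $\Phi$. With the singular value and vectors taken at $u^*$, each point

$$x_\varepsilon=(\varepsilon^{-4}u^*,\ \varepsilon^3\sigma_1v_1,\ \varepsilon w_1)$$

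is a global minimizer of $f$. We first follow the ascent to its end, for tensors near

$$\mathcal T_\delta=e_1\circ e_1\circ e_1+\tfrac12\,e_1\circ e_2\circ e_2+\delta\,e_2\circ e_2\circ e_1-\tfrac\delta2\,e_2\circ e_1\circ e_2,\qquad 0<\delta<1 .$$

Espig and Khachatryan [5] used the same pattern of nonzero entries, with other values, to exhibit slow convergence of ALS.

**Theorem 4.1.** *Let $r=1$, $0<\delta<1$ and $J,K\ge2$. There is a neighborhood of $\mathcal T_\delta$ in $\mathbb R^{2\times J\times K}$ in which every tensor has the following property. Let $\lambda>0$, $q\ge2$ and $\alpha>0$, and let $\varepsilon$ be sufficiently small. Then the global minimizer $x_\varepsilon$ is nondegenerate and lies in the closure of an open set of starting points from which*

1. *RALS converges linearly to a global minimizer;*
2. *RALS-A converges to a strict saddle point, at which the approximation has less than $2\delta$ times the norm of the best one.*

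*Proof.* Write $u=(\cos\theta,\sin\theta)$ and $n=(-\sin\theta,\cos\theta)$. For $\mathcal T_\delta$, the nonzero block of $T_u$ is

$$\begin{pmatrix}\cos\theta&-\frac\delta2\sin\theta\\ \delta\sin\theta&\frac12\cos\theta\end{pmatrix}.$$

Its columns are orthogonal. Hence $w_i=e_i$, the vectors $v_i$ are the normalized columns, and

$$\sigma_1^2=\cos^2\theta+\delta^2\sin^2\theta,\qquad \sigma_2=\sigma_1/2 .$$

We compute $\mathcal T_\delta(n,v_2,w_1)=\delta/\sigma_1$ and $\mathcal T_\delta(n,v_1,w_2)=-\delta/(2\sigma_1)$. So $\kappa=3\delta/8$, and all these pairs are regular. Moreover,

$$\Phi=\text{const}+\tfrac12(1-\delta^2)\sin^2\theta .$$

For a nearby tensor the pairs remain regular. The function $\Phi$ has a nondegenerate global minimum $\theta_-$ near $0$ and a nondegenerate maximum $\theta_+$ near $\pi/2$. It satisfies $\Phi'>0$ between them, and $\sigma_1(\theta_+)<2\delta\,\sigma_1(\theta_-)$. Since $\sigma_1>\sigma_2$ and $\Phi''(\theta_-)>0$, the minimizer $x_\varepsilon$ is nondegenerate; see (4.1) below.

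Let $\mathcal K$ consist of the pairs with $\theta\in[\theta_-,\theta_+]$. Take as starting points all $z$ with $\theta_-<\theta<\theta_+$ that satisfy (3.6), and (3.5) with $\varepsilon^2/2$ in place of $\varepsilon^2$. This set is open. By (3.7), it accumulates at $x_\varepsilon$. After intersecting it with a small neighborhood of $x_\varepsilon$, Theorem A.1 gives assertion 1.

As long as Proposition 3.2 applies, successive cycles satisfy

$$\theta^+=\theta+h\,(1+O(\varepsilon^2))\,\Phi'(\theta).$$

Since $0<\Phi'(\theta)\le C(\theta_+-\theta)$, we have $\theta<\theta^+<\theta_+$ for small $\varepsilon$. The path of $\hat u$ therefore has length at most $\pi$. By (3.9), the norms $|u|$ and $|w|$ at the starts of the cycles have total variation $O(\varepsilon^4)$. So (3.5) persists, and the proposition applies to every cycle.

The angles increase and $h$ is bounded below, so $\theta\to\theta_+$ and $g\to0$. The norms $|u|,|w|$ converge, and $z-\bar z\to0$ by (3.6). The iterates within a cycle differ by $O(g)$. Thus the whole sequence converges.

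The limit minimizes $f$ in $(v,w)$ and satisfies $\nabla\Phi=0$, so it is a critical point. It lies on a smooth curve of points $\bar z(\theta)$ along which $f=\Phi(\theta)$. Since $\Phi''(\theta_+)<0$, it is a strict saddle point. The norm of its approximation is $\sigma_1(\theta_+)$. ∎

The neighborhood in Theorem 4.1 does not depend on $\lambda$, $q$ or $\alpha$. Likewise, one tensor serves for all parameters in each higher rank.

**Corollary 4.2.** *Let $r\ge1$ and $0<\delta\le\frac12$. Let $\mathcal T\in\mathbb R^{2r\times2r\times2r}$ be the direct sum of $r$ copies of $\mathcal T_\delta$. For all $\lambda>0$, $q\ge2$ and $\alpha>0$, the rank-$r$ problem has a global minimizer with the following property. Arbitrarily near it are starting points from which RALS converges to a global minimizer, while RALS-A converges to a strict saddle point. The two limiting approximations have norms $\sqrt r$ and $\delta\sqrt r$.*

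*Proof.* Take a starting point from Theorem 4.1 for $\mathcal T_\delta$ and the threshold $\alpha/r$. Let column $s$ of $X$ be a copy of it, supported in the $s$th summand.

All Gram matrices in the sweep and in the formula for $Z$ are then multiples of the identity. Hence every column follows (2.1) and (2.2), and the activation tests agree. The RALS-A limit is critical, and a direction of negative curvature in one summand is also one for the sum.

It remains to show that the sum of the $r$ best rank-one approximations is optimal. Its squared error is $\|\mathcal T\|_F^2-r$. Any tensor of rank at most $r$ is fixed by $\Pi_1\otimes\mathbf I\otimes\Pi_3$ for some orthogonal projectors $\Pi_1,\Pi_3$ of rank $r$. So it suffices to prove $\|(\Pi_1\otimes\mathbf I\otimes\Pi_3)\mathcal T\|_F^2\le r$.

Let $p_s,p_s'$ and $m_s,m_s'$ be the diagonal entries of $\Pi_1$ and $\Pi_3$ in summand $s$. We have

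$$|\mathcal T_\delta(a,\cdot,c)|^2=(a_1^2+\delta^2a_2^2)(c_1^2+c_2^2/4).$$

Summing over orthonormal bases of the two ranges gives

$$\|(\Pi_1\otimes\mathbf I\otimes\Pi_3)\mathcal T\|_F^2=\sum_s(p_s+\delta^2p_s')(m_s+m_s'/4)\le\frac12\sum_s(p_s+p_s'+m_s+m_s')=r .$$

Here we used the arithmetic–geometric mean inequality and $(p+p'/4)^2\le p+p'$ on $[0,1]^2$. ∎

The first part of the ascent needs no special tensor. Let $H_\Phi$ denote the Hessian of $\Phi$ on the unit sphere at $u^*$.

**Proposition 4.3.** *Let $I,J,K\ge2$ and $I<J+K$. For almost every tensor, the global minimizers of the rank-one problem are nondegenerate. Moreover, $H_\Phi$ is positive definite with simple eigenvalues, and $(u^*,n)$ is regular for each of its unit eigenvectors $n$.*

*Proof.* Choose orthonormal bases that begin with $u^*,v_1,w_1$. Stationarity gives $t_{i11}=t_{1j1}=t_{11k}=0$ for $i,j,k>1$. These equations define a linear space $\mathcal V$ of codimension $I+J+K-3$.

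For a tensor in $\mathcal V$, put $\sigma=t_{111}$, $W=(t_{1jk})_{j,k>1}$, and

$$N=\begin{pmatrix}\sigma\mathbf I&-W\\-W^T&\sigma\mathbf I\end{pmatrix},\qquad By=\big(\mathcal T(y,\cdot,e_1),\ \mathcal T(y,e_1,\cdot)\big)\quad(y\perp e_1).$$

Thus $B$ is a $(J+K-2)\times(I-1)$ matrix. The entries of $\sigma,W,B$ are independent coordinates on $\mathcal V$.

Perturb the three unit vectors orthogonally by $y$ and $\xi=(\xi_1,\xi_2)$, and normalize them. Up to third-order terms, the value of $\mathcal T$ becomes

$$\sigma-\tfrac12\sigma|y|^2+\xi\cdot By-\tfrac12\xi\cdot N\xi. \tag{4.1}$$

Optimality implies $\sigma\ge\|W\|$. If $\sigma>\|W\|$, then $N$ is positive definite, and maximizing over $\xi$ gives

$$H_\Phi=\sigma^2\mathbf I-\sigma\tilde B^T\tilde B,\qquad \tilde B=N^{-1/2}B .$$

In this case the minimizer is nondegenerate exactly when the positive semidefinite matrix $H_\Phi$ is invertible.

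For almost all $(\sigma,W)$ with $\sigma\ge\|W\|$, the singular values of $W$ are distinct and lie in $(0,\sigma)$. Fix such a pair. Then $\kappa=\ell\cdot\tilde Bn$ for the fixed nonzero vector $\ell=N^{1/2}(\sigma_2v_2,\sigma\rho w_2)$.

Since $I-1\le J+K-2$, almost every $\tilde B$ has full column rank and distinct singular values, none equal to $\sqrt\sigma$. By rotation invariance, for almost every $\tilde B$ none of the corresponding left singular vectors is orthogonal to $\ell$. These properties imply all the assertions.

By Fubini's theorem, the tensors we excluded form a null subset of $\mathcal V$. This subset is semialgebraic, so its dimension is less than $\dim\mathcal V$. It does not depend on how the bases are completed. Letting the three unit vectors vary adds at most $I+J+K-3$ dimensions. Hence the exceptional tensors lie in a semialgebraic set of dimension less than $IJK$. ∎

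**Theorem 4.4.** *Let $r=1$, $I,J,K\ge2$ and $I<J+K$. For almost every $\mathcal T$ there is $c_{\mathcal T}>0$ with the following property. Let $\lambda>0$, $q\ge2$ and $\alpha>0$, and let $\varepsilon$ be sufficiently small. Then $x_\varepsilon$ lies in the closure of an open set of starting points from which RALS converges linearly to a global minimizer, while some RALS-A iterate satisfies*
$$f(x^{(n)})\ge\min f+c_{\mathcal T}.$$

*Proof.* Take $\mathcal T$ as in Proposition 4.3. Let $\eta_1>\eta_2$ be the two largest eigenvalues of $H_\Phi$, with $\eta_2=0$ if $I=2$. Let $n^*$ be a unit eigenvector for $\eta_1$. Use the chart $\hat u=(u^*+y)/|u^*+y|$, and write $y=y_1n^*+y'$ with $y'\perp u^*,n^*$.

Choose $\omega\in(0,1)$ and then $\varrho>0$ small, depending only on $\mathcal T$. On the truncated cone

$$0<y_1\le\varrho,\qquad |y'|<\omega y_1,$$

the pairs $(\hat u,n)$ then lie in a compact neighborhood $\mathcal K$ of $(u^*,n^*)$ consisting of regular pairs. Choose starting points over the interior of this cone as in Theorem 4.1. Theorem A.1 again gives the assertion on RALS.

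In the chart, (3.8) reads

$$y^+=y+h(H_\Phi y+e'),\qquad |e'|\le(C_{\mathcal T}\varrho+C\varepsilon^2)y_1,$$

where $C_{\mathcal T}$ depends only on $\mathcal T$. For small $\varrho$ and $\varepsilon$, we have $|e'|\le\iota y_1$ with $\iota=\omega(\eta_1-\eta_2)/3$. Consequently

$$y_1^+\ge\big(1+h(\eta_1-\iota)\big)y_1,\qquad |(y')^+|<\omega\big(1+h(\eta_2+\iota/\omega)\big)y_1\le\omega y_1^+ .$$

So the cone inequality persists, and $y_1$ grows geometrically. Also $|y^+-y|=O(y_1^+-y_1)$. The path therefore has bounded length, and (3.9) preserves (3.5).

Proposition 3.2 thus applies until $y_1\in(\varrho,2\varrho]$. At that iterate $f\ge\Phi(\hat u)\ge\min f+c_{\mathcal T}$, because $H_\Phi$ is positive definite. ∎

## 5. Balanced factors and typical starting points

The minimizers $x_\varepsilon$ are badly scaled, and the open sets above may be thin. Neither feature is necessary for instability. We now obtain a slow direction by taking $\delta$ close to one.

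Consider $\mathcal T_\delta$ with $\lambda=0$ and $x^*=(e_1,e_1,e_1)$. Let $R=S'(x^*)$ and $G=\mathbf I-R$. In the linearized iteration, an accelerated cycle maps the residual $d=\Delta(x)$ to

$$\Lambda(d)=(\mathbf I-tG)R^{q-1}d,\qquad t=\frac{R^{q-1}d\cdot GR^{q-1}d}{|GR^{q-1}d|^2}.$$

This map is homogeneous, and it is smooth where the denominator is nonzero.

**Proposition 5.1.** *Let $q\ge2$, and let $\delta<1$ be sufficiently close to one. There are a closed cone $\mathcal C\subset\mathbb R^6$ and $m'>1$ such that*
$$\Lambda(d)\in\operatorname{int}\mathcal C,\qquad |\Lambda(d)|\ge m'|d|\qquad\text{for } d\in\mathcal C\setminus\{0\}.$$
*For almost every $e\in\mathbb R^6$, the $\Lambda$-orbit of $-Ge$ is well defined and enters $\operatorname{int}\mathcal C$.*

*Proof.* Differentiate (2.1). On the first coordinates of the three factors, $R$ acts by $(s_a,s_b,s_c)\mapsto(-s_b-s_c,s_b,s_c)$. On their second coordinates it acts by

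$$(y_a,y_b,y_c)\mapsto\Big(\delta y_b-\tfrac\delta2y_c,\ \ \delta^2y_b+\tfrac{1-\delta^2}2y_c,\ \ \tfrac14y_c\Big).$$

So $R$ is diagonalizable, with eigenvalues $0,0,1,1$, $\rho_1=\delta^2$ and $\rho_2=\frac14$. Choose eigenvectors $p_1,p_2$ for the last two. They can be taken to converge to $(1,1,0)$ and $(-2,0,1)$ as $\delta\to1$. These limits are not orthogonal.

Let $\Pi$ be the plane spanned by $p_1,p_2$, and let $\Omega$ be a quarter turn in it. For $d\in\Pi\setminus\{0\}$, the vector $\Lambda(d)\in\Pi$ is orthogonal to $GR^{q-1}d$. Hence it is a multiple of $Yd$, where

$$Y=\Omega GR^{q-1}|_\Pi .$$

It vanishes only if $d$ is parallel to $p_1$ or $p_2$.

At $\delta=1$, the map $Y$ has kernel $\mathbb Rp_1$ and range $\mathbb R\Omega p_2$. These lines differ, so $Y$ has a nonzero eigenvalue. For $\delta<1$ near one, $Y$ is therefore invertible and has real eigenvalues of different moduli. Its dominant eigenvector $d^*$ is parallel to neither $p_1$ nor $p_2$.

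Write $\Lambda(d^*)=md^*$ and $g_i=1-\rho_i$. Both eigenvector components of $d^*$ are nonzero, so $m=\rho_i^{q-1}(1-tg_i)$ for $i=1,2$. Eliminating $t$ gives

$$\frac1m=1-\frac{g_1g_2}{g_2-g_1}\sum_{j=1}^{q-1}\big(\rho_2^{-j}-\rho_1^{-j}\big).$$

Thus $m>1$ when $g_1$ is small.

Within $\Pi$, the map induced by $\Lambda$ on lines near $\mathbb Rd^*$ is that of $Y$. On $\mathbb R^6/\Pi$, the derivative $\Lambda'(d^*)$ acts as $(\mathbf I-tG)R^{q-1}$, with eigenvalues $0$ and $1$. Both are smaller than $m$. So the derivative of the induced map on projective space has spectral radius less than one at $\mathbb Rd^*$. A small contracting neighborhood of this line gives $\mathcal C$.

Finally, $Ge\in\Pi\oplus\ker R$, and $\Lambda(-Ge)$ depends only on the component in $\Pi$. Exclude the other eigenline of $Y$ and the lines $\mathbb RY^{-j}p_i$ for $j\ge0$, $i=1,2$. This removes a null set of vectors $e$. For all others, the orbit is nonzero and its line converges to $\mathbb Rd^*$. ∎

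**Theorem 5.2.** *Let $r=1$, $\lambda\ge0$, $q\ge2$ and $0<\eta<1$. There are $c>0$ and a nonempty open set of $2\times2\times2$ tensors, each having a nondegenerate global minimizer with equal factor norms, such that the following holds for every $\alpha>0$. In every sufficiently small ball centered at this minimizer, a fraction at least $1-\eta$ of the starting points, by volume, produces an RALS-A iterate with*
$$f(x^{(n)})\ge\min f+c\min(1,\alpha).$$

*Proof.* The algorithm is invariant under $(\mathcal T,x,\lambda,\alpha)\mapsto(s^3\mathcal T,sx,s^4\lambda,s^2\alpha)$ for $s>0$. It therefore suffices to treat all sufficiently small $\lambda\ge0$.

Fix $\delta$ as in Proposition 5.1. As in Theorem 4.1, every tensor near $\mathcal T_\delta$ has a nondegenerate balanced global minimizer $x_{\mathcal T}$ near $x^*$. Choose an integer $j$ and a compact set $\mathcal E$ of unit vectors, of normalized measure at least $1-\eta$, such that $\Lambda^j(-Ge)\in\operatorname{int}\mathcal C$ for all $e\in\mathcal E$.

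In the following, $o(\cdot)$ refers to $(\mathcal T,\lambda,x)\to(\mathcal T_\delta,0,x^*)$. The mean value theorem gives

$$\Delta(x)=-G(x-x_{\mathcal T})+o(|x-x_{\mathcal T}|),$$

and, for bounded $t$,

$$\Delta\big(x+t\Delta(x)\big)=(\mathbf I-tG)\Delta(x)+o(|\Delta(x)|). \tag{5.1}$$

Hence an accelerated cycle maps a residual $d$ to $\Lambda(d)+o(|d|)$, and its steps have length $O(|d|)$. Both estimates are uniform when $d/|d|$ ranges over a compact subset of the domain of $\Lambda$.

Restrict $(\mathcal T,\lambda,x)$ to a small fixed neighborhood of $(\mathcal T_\delta,0,x^*)$. Start sufficiently near $x_{\mathcal T}$, in a direction from $\mathcal E$. After $j$ accelerated cycles, the residual lies in $\mathcal C\setminus\{0\}$. Each further accelerated cycle in the neighborhood keeps it there and multiplies its norm by at least $(1+m')/2>1$.

Because of this geometric growth, the total distance traveled is at most a constant times the current residual norm. So there is $c_0>0$ such that the iterates stay in the neighborhood, and the activation test is passed, until $|\Delta|\ge c_0\min(1,\sqrt\alpha)$. This level is reached after finitely many cycles.

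The three subproblems are uniformly strongly convex in the neighborhood. At that iterate we therefore have

$$f(x)-\min f\ge f(x)-f(S(x))\ge c_1|\Delta(x)|^2$$

with a fixed $c_1>0$. ∎

## 6. Conclusions and future outlook

The local convergence of RALS does not extend to RALS-A for any fixed $\lambda>0$, $q\ge2$ and $\alpha>0$. The acceleration can reverse the slow part of the iteration and carry it from a global minimizer to a saddle point. For rank one, instability occurs at suitably scaled minimizers of almost every cubical tensor.

A guarantee must therefore restrict the problem, adapt the parameters to it, or change the algorithm. Rejecting accelerated steps that increase $f$, in the spirit of the restarts in [11], rules out the ascent.

Several questions remain. We have not treated regularization parameters that vary with $n$. We do not know whether Theorem 4.4 holds for $r\ge2$. Theorem 5.2 also leaves open what happens after the iterates have been repelled, and in particular whether they can oscillate forever.

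## Appendix A. Local convergence for long intervals

We use Keller's theorem [8]. Let $H$ be symmetric positive semidefinite, let $M$ be invertible, and let $M+M^T-H$ be positive definite. Then the powers of $\mathbf I-M^{-1}H$ converge. For the unaccelerated algorithm, the argument below is the standard one of [16, 17].

**Theorem A.1.** *Let $r=1$ and $\lambda\ge0$, and let $x^*$ be a nondegenerate local minimizer. From all sufficiently close starting points, RALS converges linearly to a rescaling of $x^*$. The same holds for RALS-A for every sufficiently large $q$ and every $\alpha>0$, in a neighborhood that may depend on $q$.*

*Proof.* Let $H$ be the Hessian at $x^*$. Let $M$ be its block lower triangular part, including the diagonal, plus $\lambda\mathbf I$. Differentiating the optimality conditions of the sweep gives $S'(x^*)=\mathbf I-G$ with $G=M^{-1}H$, as in [17, Appendix A].

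The matrix $M+M^T-H$ is block diagonal and positive definite. By Keller's theorem, $V=\operatorname{range}G$ is complementary to $\ker H$, and $\mathbf I-G$ has spectral radius less than one on $V$. Thus $\|(\mathbf I-G)^q|_V\|\le\frac12$ for all large $q$.

For $x$ near $x^*$, let $e$ be its displacement from the nearest point of the scaling orbit. Then $\Delta(x)=-Ge+o(|e|)$, and nondegeneracy gives $|Ge|\ge c|e|$. Hence $\Delta$ lies within $o(|\Delta|)$ of $V$. Since $G$ is invertible on $V$, we get $|\Delta^2|\ge c'|\Delta|$. So the coefficient in (2.2) is bounded.

This coefficient minimizes $|\Delta+t\Delta^2|$, and the choice $t=1$ corresponds to an ordinary sweep. The expansion (5.1) also holds at the present $x^*$. It follows that every cycle, accelerated or not, multiplies $|\Delta|$ by at most $\frac12+o(1)$ and has steps of length $O(|\Delta|)$.

A sequence that starts close enough to $x^*$ therefore stays close and converges linearly. Its limit has $e=0$. RALS is the case in which no step is accelerated. ∎
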